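# Privacy of later preferences in proportional elections: a third of a quota is "small"

Claude

*Autonomous unpublished manuscript*

**Abstract.** Publishing ranked ballots lets anyone recompute an election, but it also lets a coercer recognise a signature in a voter's later preferences. We show that proportional representation does not require this disclosure. Our main theorem is that a Droop-proportional committee can always be computed from exact first-preference tallies and upper estimates of the solid coalitions that err by at most a third of a quota. The constant 1/3 is optimal for every number of seats.

For $k$ seats and ballots of at most $L$ preferences, we obtain batch reports that disclose first-preference tallies and are $(\varepsilon,\delta)$-differentially private in each voter's later preferences. If the average batch size exceeds a threshold of order $k\sqrt L\log(L/\delta)/\varepsilon$, anyone can compute from the reports a committee that is proportional for the real ballots, with probability one and however close the election. For fixed $L\ge2$, at least $k+2$ candidates and small $\delta$, this order is optimal. The counting rule is not the single transferable vote, whose batch reports necessarily expose signatures.

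## 1. Introduction

A ranked ballot has room for far more information than is needed to fill a few seats. A coercer can exploit this by prescribing an unusual sequence of later preferences and looking for it in the published results. Removing names from the ballots does not stop such a *signature attack*.

McIver, Rabehaja, Wen and Morgan [16] study election reports as information channels. They compare reporting first preferences with reporting complete rankings, and ask how small a batch of votes can safely be. They also observe that Australian commissions publish every ballot of many single transferable vote (STV) elections, accepting signature attacks for the sake of transparency.

Is that sacrifice necessary?

The central guarantee of STV is *Droop proportionality*: a group exceeding $\ell$ quotas that ranks the same candidates at the top obtains $\ell$ of them, if there are that many. This guarantee has sharp thresholds, and one later preference can take a group across a threshold. It therefore seems to leave no room for noise in the reports.

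We show that it leaves a great deal of room, provided first preferences are exact. Our contributions are as follows.

1. Every election has a committee that stays proportional however the later preferences of up to a third of a quota of voters are changed. A proportional committee can be found efficiently from estimates of this accuracy, and the constant is optimal (Theorem 5.2).
2. We construct batch reports that protect later preferences. They always determine an exactly proportional result when the average batch is large enough (Theorem 5.4). This condition depends on neither the margin nor the distribution of votes.
3. We prove a lower bound on batch size, which matches up to a constant for bounded ballot length and small $\delta$. We also show that some exact disclosure of first preferences is unavoidable (Theorem 5.5).
4. For comparison, we adapt an argument of Chevaleyre et al. [6]. With complete rankings, batch reports that include first preferences and determine the STV winners expose signatures unless batches are exponentially large (Theorem 5.1).

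## 2. Related work

Entropy-based vote privacy was developed by Bernhard et al. [4], and Liu et al. [14] compare exact voting rules under distributional assumptions. McIver et al. [16] use gain functions [1] with a uniform prior. Signature attacks are studied in [7,20,21].

Cryptographic STV protocols [3,19] reduce disclosure by counting encrypted ballots in successive rounds. Even the STV winner alone can reveal a later preference to an adversary who knows the other ballots. Risk-limiting tallies [11] open a sample of ballots, accept a small probability of error, and open more ballots in closer elections.

Work on differentially private voting gives up exactness. Hillebrand et al. [10] bound the margins needed to publish the correct winner with high probability. For approval ballots, Li et al. [13] show that pure differential privacy is incompatible with exact proportionality axioms, and study relaxations. We retain exactness by treating first preferences as public. Protecting only part of each record is familiar from label privacy [5]. Our noise mechanism combines standard ingredients: Gaussian noise [9] and suppression of small counts [12].

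Proportionality for solid coalitions is due to Dummett [8], and we use the Droop form [22]. Recent work combines it with committee monotonicity [2] and extends representation to almost-solid coalitions [17]. Our question is how accurately the coalitions need to be known.

The main technical step is a covering theorem for arbitrary families of sets (Theorem A.1). When the sets are incomparable and each requires one seat, its bound follows from the Tutte–Berge formula. Our proof handles nested sets and multiple seats. It takes its cue from alternating forests in matching theory [15] and uses Rado's method of proving Hall's theorem [18].

## 3. Review of quantitative information flow

A *channel* $C$ gives the probability $C_{xy}$ of observing $y$ when the secret is $x$. A *gain function* $g(w,x)$ gives the value to an adversary of action $w$ against secret $x$. For a prior $\pi$, the posterior vulnerability [1] is

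$$V_g[\pi\triangleright C]=\sum_y\max_w\sum_x\pi_xC_{xy}\,g(w,x).$$

Processing the output of a channel, even with randomness, cannot increase this quantity.

### 3.1. Batch reports as channels

There is a set $\mathcal C$ of $m$ candidates, of whom $k$ are to be elected, where $1\le k<m$. A *committee* is a set of $k$ candidates. A *ballot* lists between 1 and $L$ distinct candidates in order. Taking $L=m$ imposes no restriction.

An election has $n$ ballots, divided into $B$ batches. Its *quota* is $q=n/(k+1)$. For nonempty $S\subseteq\mathcal C$, define:

- $f(S)$, the number of ballots whose first preference lies in $S$;
- $N(S)$, the number of ballots whose first $|S|$ preferences are the members of $S$, in any order.

The voters counted by $N(S)$ form the *solid coalition* for $S$. Clearly $N(S)\le f(S)$. We write $f_b$ and $N_b$ for the counts within a batch $b$, and $F$ for the channel that publishes $f_b$.

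**Definition 3.1.** A *reporting scheme* consists of a channel $R$, applied separately and independently to each batch, and a public function from the resulting reports to a committee.

Thus each batch reports once, and anyone can recompute the result from the reports.

## 4. Formalising transparency and privacy principles

### 4.1. The law of exact proportionality

**Definition 4.1.** A committee $W$ is *proportional* if, for every $S$ and positive integer $\ell$,

$$N(S)>\ell q\quad\Longrightarrow\quad |W\cap S|\ge\min(\ell,|S|).$$

A scheme satisfies the *law of exact proportionality* for given batch sizes if, in every election with those sizes, its result is proportional for the real ballots with probability one.

Consider one seat and 100 voters. Suppose 49 vote $(a,c)$, another 49 vote $(b,c)$, and two put $c$ first. If both of the last two put $a$ second, the winner must lie in $\{a,c\}$. If both put $b$ second, it must lie in $\{b,c\}$.

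STV eliminates $c$ and reveals which of these happened. Electing $c$ is proportional in either case and requires no knowledge of the two second preferences. Theorem 5.2 shows that such a choice always exists.

### 4.2. The law of later preferences

Two batches are *neighbours* if they differ in one ballot, and that ballot has the same first preference in both.

**Definition 4.2.** A channel $R$ satisfies the *$(\varepsilon,\delta)$ law of later preferences* if, for all neighbours $b,b'$ and every set $A$ of reports,

$$\Pr[R(b)\in A]\le e^\varepsilon\Pr[R(b')\in A]+\delta.$$

Throughout, $0<\varepsilon\le1$ and $0<\delta<1$. The law limits a coercer's ability to test for a signature even if all the other ballots are known. It also gives a comparison with $F$ for questions about a whole ballot, including its first preference.

**Lemma 4.3.** *Suppose $R$ satisfies Definition 4.2, ignores the order of ballots, and includes $f_b$. Let one voter's ballot have any distribution, and let the other ballots in the batch be independent of it and i.i.d. from any distribution. For every gain function with values in $[0,1]$ that concerns only this voter's ballot,*

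$$V_g[\pi\triangleright F]\le V_g[\pi\triangleright R]\le e^\varepsilon V_g[\pi\triangleright F]+\delta.$$

**Proof.** The first inequality holds because $R$ includes $F$.

For the second, simulate a report from the tallies. For each first preference for $c$, draw a ballot from the other voters' distribution conditioned on beginning with $c$, and then apply $R$. If that condition has probability zero, use any ballot beginning with $c$.

Given the tallies and the target's ballot, the real and simulated batches can be coupled to be equal or neighbours, up to order. Hence any strategy's conditional expected gain on the real report is at most $e^\varepsilon$ times its gain on the simulation, plus $\delta$. Average this inequality, noting that the simulation only processes the output of $F$. □

## 5. Case studies

### 5.1. The single transferable vote

STV elects candidates who reach $\lfloor q\rfloor+1$ votes and transfers their surpluses. When nobody reaches that number, it eliminates a lowest candidate. The next result does not depend on the conventions for surpluses or ties.

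**Theorem 5.1.** *Let $L=m\ge k+2$. Suppose a scheme's reports include first-preference tallies, and it returns the STV winners in every sufficiently large two-batch election.*

*Consider a target voter in a batch of size $s$ whose other ballots are complete rankings, with any joint distribution independent of the target's choice. There are two ballots with the same first preference that an adversary can distinguish from the report with error probability at most*

$$(s-1)\Big/\binom{m-k}{\lfloor(m-k)/2\rfloor}.$$

**Proof.** In Appendix C. □

With 150 candidates and six seats, the denominator exceeds $10^{42}$. No realistic batch size helps.

### 5.2. Proportional elections

We now require proportionality without prescribing STV.

**Theorem 5.2 (A third of a quota).**

*(a) Suppose that $U$ satisfies*

$$N(S)\le U(S)\le N(S)+q/3\qquad\text{for all nonempty }S.$$

*Let $r(S)$ be the largest positive integer $\ell\le|S|$ with $\ell q<\min(f(S),U(S))$, or zero if there is none. Then some committee $W$ has $|W\cap S|\ge r(S)$ for every $S$. It is proportional, and can be computed in time polynomial in $m$ from the list of positive values $r(S)$.*

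*(b) Every election has a committee that remains proportional after any change to the later preferences of at most $q/3$ ballots.*

*(c) For every $k\ge1$, $m\ge k+2$ and $L\ge2$, statement (b) fails in arbitrarily large elections if $q/3$ is replaced by $q/3+2$.*

**Proof.** For (a), apply Theorem A.1 of Appendix A to the sets with $r(S)>0$. Each has $N(S)>2q/3$, so there are fewer than $3(k+1)/2$ of each size.

We obtain a set $W$ meeting all the requirements and an antichain $\mathcal A=\mathcal A_0\sqcup\mathcal A_1$ with

$$|W|\le\sum_{S\in\mathcal A_0}r(S)+\sum_{S\in\mathcal A_1}\Big(r(S)-\frac13\Big).$$

Moreover, each member of $\mathcal A_0$ is disjoint from every other member of $\mathcal A$.

To $S\in\mathcal A_0$ assign the $f(S)>r(S)q$ voters whose first preference lies in $S$. To $S\in\mathcal A_1$ assign its solid coalition, which has more than $(r(S)-1/3)q$ voters. No voter is assigned twice, by the disjointness property and because a ballot's initial segments are nested.

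Therefore $|W|q<n$, so $|W|\le k$. Add candidates to fill any remaining seats. Since $N\le\min(f,U)$, the committee is proportional.

For (b), take $U=N+q/3$. The permitted changes preserve $f$ and leave every solid coalition of size at most $U$.

For (c), let $h\ge2$ and $n=3h(k+1)-1$, so that $q=3h-1/(k+1)$. Give each of $k-1$ candidates $3h$ first preferences. Split the remaining voters into groups $G_0,G_1,G_2$ of sizes $2h,2h,2h-1$. Group $G_i$ votes $(a_i,a_{i+1})$, using three further candidates indexed modulo 3.

Changing $h+1\le q/3+2$ ballots of $G_{i+1}$ to $(a_{i+1},a_i)$ makes $N(\{a_i,a_{i+1}\})\ge3h>q$. A committee that survives each of these three changes needs two of the $a_i$, as well as the other $k-1$ candidates. □

Part (a) already answers one question about small batches. If some batches together hold at most a third of a quota, they need only report first preferences, provided the others report their solid coalitions exactly. To protect every voter, we spread the allowance over all the batches.

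**Definition 5.3.** Put

$$\lambda=\ln(16L/\delta),\qquad t=\big\lceil4\sqrt L\,\lambda/\varepsilon\big\rceil.$$

For each nonempty $S$, independently draw a centred Gaussian of variance $8L\lambda/\varepsilon^2$. Round it to the nearest integer and clip it to $[-t,t]$, obtaining $\xi_S$. Set

$$U_b(S)=\max\{N_b(S)+\xi_S+t,\ 2t\}.$$

The channel $R^*$ publishes the first-preference tallies and the pairs $(S,U_b(S))$ with $U_b(S)>2t$, in a fixed order of the sets.

A set with $N_b(S)=0$ is never listed. Noise is therefore needed only for initial segments of ballots in the batch.

**Theorem 5.4.** *The channel $R^*$ satisfies the $(\varepsilon,\delta)$ law of later preferences for every batch size. With a polynomial-time public count, it satisfies the law of exact proportionality whenever*

$$n/B\ge6(k+1)t.$$

**Proof.** Privacy is proved in Appendix B. For every value of the noise, $N_b\le U_b\le N_b+2t$. Thus $U=\sum_bU_b$ exceeds $N$ by at most $2tB\le q/3$, and Theorem 5.2(a) applies. A set listed in no report has $U(S)=2tB<q$, so the count need only examine listed sets. □

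For example, take six seats, $L=m=150$, $\varepsilon=1$ and $\delta=10^{-6}$. Then $t=1059$, and an average batch of 45,000 voters suffices.

#### 5.2.1. Limits for small batches

**Theorem 5.5.**

*(a) Let $m\ge k+2$, $L\ge2$ and $Bs>2k(k+1)$. A scheme satisfying both laws for $B$ batches of size $s$ must have*

$$\Big\lceil\frac{s}{k+1}\Big\rceil\ge\frac1\varepsilon\ln\Big(1+\frac{\varepsilon}{3\delta}\Big).$$

*(b) Suppose a scheme is exactly proportional in all sufficiently large two-batch elections. Fix $k+1$ candidates. Among batches of a given size whose first preferences all go to those candidates, the report determines the first-preference tallies.*

**Proof.** In Appendix B. □

If $\delta\le\varepsilon^2/100$, part (a) gives $s>(k+1)\ln(1/\delta)/(2\varepsilon)$. In this range, and for fixed $L$, the necessary and sufficient batch size is therefore

$$\Theta\big(k\log(1/\delta)/\varepsilon\big),$$

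whatever the number $m\ge k+2$ of candidates.

## 6. Discussion and conclusions

Exact Droop proportionality, public recomputation from batch reports, and privacy of later preferences are compatible once batches are moderately large. The reason is combinatorial. Disjoint sets of candidates have separate first-preference totals, which settle their claims exactly. Overlapping sets can share elected candidates, and the seats saved pay for errors of a third of a quota.

The guarantees have limits. First-preference tallies carry the risks studied in [16], including unanimous batches. The privacy law concerns one ballot at a time and weakens for groups in the usual way. Those who prepare a report must keep the ballots and noise secret, and checking the report against the paper ballots requires a separate audit.

The noise can also affect which proportional committee wins, although no choice of noise within the stated bounds can produce a disproportional one. We claim no other property of STV for the count.

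The remaining quantitative question is the dependence on ballot length. For small $\delta$, our bounds differ by a factor of at most order $\sqrt L\log L$. We do not know how much of this factor is necessary.

## Detailed proofs

## Appendix A. The covering theorem

Let $\mathcal D$ be a family of subsets of $\mathcal C$, called *demands*, with integers $1\le r(S)\le|S|$. A set $W$ *satisfies* $S$ if $|W\cap S|\ge r(S)$. An *antichain* is a family of demands that are pairwise incomparable under inclusion.

**Theorem A.1.** *In time polynomial in $m$ and $|\mathcal D|$, one can find a set $W$ satisfying every demand and having the following property. There is an antichain $\mathcal A=\mathcal A_0\sqcup\mathcal A_1$, in which each member of $\mathcal A_0$ is disjoint from all other members of $\mathcal A$, such that*

$$|W|\le\sum_{S\in\mathcal A}r(S)-\frac{|\mathcal A_1|}{3}.$$

We start by electing everyone. We then repeatedly remove a seat, or allow a seat to float within a demand. When neither step is possible, the obstructions combine to give $\mathcal A$.

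### A.1. Antichains and Hall's condition

Write $\mathcal A\preceq\mathcal B$ if every member of $\mathcal A$ is contained in a member of $\mathcal B$. This partially orders antichains.

Let $\mathcal A\vee\mathcal B$ consist of the maximal members of $\mathcal A\cup\mathcal B$. Let $\mathcal A\wedge\mathcal B$ consist of its non-maximal members together with $\mathcal A\cap\mathcal B$. Both are antichains, because $\mathcal A\cup\mathcal B$ has no chain of three sets and a common member is incomparable with all the others.

Together, the join and meet contain the same sets as $\mathcal A$ and $\mathcal B$, with the same multiplicities. Also, $\mathcal A\wedge\mathcal B\preceq\mathcal A,\mathcal B$.

**Lemma A.2.** *Let a collection of disjoint nonempty sets, called regions, be given. Let $\mathcal F\subseteq\mathcal D$ have weights $w(S)\in\{1,\dots,m\}$. Suppose that the union of each antichain $\mathcal A\subseteq\mathcal F$ meets at least $\sum_{S\in\mathcal A}w(S)$ regions. Then there is a set $G$, consisting of one element from each region, with*

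$$\Big|G\cap\bigcup\mathcal A\Big|\ge\sum_{S\in\mathcal A}w(S)$$

*for every such antichain. The hypothesis can be tested, and $G$ found, in polynomial time.*

**Proof.** Suppose a region contains distinct elements $c,c'$, and deleting either one destroys the hypothesis. Then there are antichains $\mathcal A,\mathcal B$ attaining equality whose unions meet this region in exactly $\{c\}$ and $\{c'\}$.

Their meet misses the region. So their join and meet together meet fewer regions, counted with multiplicity, than $\mathcal A$ and $\mathcal B$ do. Their total weight is the same, a contradiction. We can therefore shrink every region to one element.

To test the hypothesis, extend the inclusion order on $\mathcal F$ by placing each region, with weight 1, below the demands it meets. The hypothesis says that no antichain of this order has weight exceeding the number of regions. This is a maximum-weight antichain problem, solvable by the matching algorithm for Dilworth's theorem after replicating elements [15]. □

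### A.2. Plans

Consider a set $X\subseteq\mathcal C$ of *fixed seats* and a family $\mathcal J\subseteq\mathcal D$ of *hosts*. Each host $J$ has one *floating seat*, to be placed in its *region* $J\setminus X$.

A demand $S$ *holds* the fixed seats in $S$ and the floating seats of the hosts contained in $S$. Its *excess* is

$$e(S)=|X\cap S|+|\{J\in\mathcal J:J\subseteq S\}|-r(S).$$

It is *short* if $e(S)<0$. It *touches* a host if it meets that host's region, and an antichain touches a host if one of its members does. Define the *slack* of an antichain by

$$\sigma(\mathcal A)=\sum_{S\in\mathcal A}\big(|X\cap S|-r(S)\big)+\#\{\text{hosts touched by }\mathcal A\}.$$

We call $(X,\mathcal J)$ a *plan* if the following hold.

**(i)** The regions are pairwise disjoint. Each host $J$ has $|X\cap J|=r(J)-1$, and $X$ satisfies every demand properly contained in $J$.

**(ii)** Every nonempty antichain of short demands has slack at least 1.

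Regions are nonempty because $r(J)\le|J|$. Consequently

$$\sigma(\{S\})=e(S)+\#\{\text{hosts touched by, but not contained in, }S\}.\tag{1}$$

The *size* of a plan is $|X|+|\mathcal J|$. A set satisfying all demands gives a plan with no hosts. Conversely, any plan gives a satisfying set of the same size: apply Lemma A.2 to the short demands, with weights $r(S)-|X\cap S|$. The other demands are satisfied wherever the floating seats are placed.

Call a demand *sealed* if it has excess zero and contains every host it touches. Put $X^\circ=X\setminus\bigcup\mathcal J$. For $x\in X^\circ$, define

$$\mathcal F_x=\{\text{short demands}\}\cup\{S\ni x:e(S)=0,\ S\text{ is not sealed}\}.$$

An *obstruction* for $x$ is an antichain $\mathcal H\subseteq\mathcal F_x$ with

$$\sigma(\mathcal H)<\#\{S\in\mathcal H:x\in S\}.$$

By (ii), an obstruction has a member containing $x$. By (ii) and (1), it has at least two members.

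**Lemma A.3.** *Suppose that $x\in X^\circ$ has no obstruction, and that the sealed demands containing $x$ form a chain, possibly empty. Then we can construct either a smaller plan, or a plan of the same size with larger $\bigcup\mathcal J$.*

**Proof.** The absence of an obstruction is the hypothesis of Lemma A.2 for $\mathcal F_x$, with weights $r(S)-|(X\setminus\{x\})\cap S|$. Let $G$ be the resulting set.

Then $(X\setminus\{x\})\cup G$ satisfies every demand except the sealed ones containing $x$. If there are none, this gives a smaller plan.

Otherwise let $P$ be the smallest such demand, and put

$$X'=(X\setminus\{x\})\cup(G\cap P),\qquad
\mathcal J'=\{J\in\mathcal J:J\not\subseteq P\}\cup\{P\}.$$

Since $P$ is sealed, $G\cap P$ consists of the elements chosen for the hosts inside $P$. Thus the size is unchanged and $|X'\cap P|=r(P)-1$. Every demand properly contained in $P$ is satisfied by $X'$. The retained hosts keep their fixed seats and their regions, and these regions avoid $P$. This proves (i). The union of the hosts has grown, since it now includes $x$.

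To prove (ii), use primes for the new quantities and brackets for indicators. Every demand has

$$e'(S)\ge e(S)-[x\in S]+[P\subseteq S].\tag{2}$$

Hence every demand that is short for $(X',\mathcal J')$ lies in $\mathcal F_x$. Let $\mathcal A$ be a nonempty antichain of such demands. The conclusion of Lemma A.2 gives

$$\sum_{S\in\mathcal A}\big(r(S)-|X'\cap S|\big)\le\Big|(G\setminus P)\cap\bigcup\mathcal A\Big|.$$

The right side is at most the number of retained hosts touched by $\mathcal A$. If $\mathcal A$ also touches the new host $P$, then $\sigma'(\mathcal A)\ge1$.

Suppose it does not. Since $x\in P\setminus X'$, no member contains $x$, so by (2) all members were already short. If $\mathcal A$ touched a removed host, it did so at an element that now belongs to $X'\setminus X$. These elements are distinct for distinct hosts. Therefore $\sigma'(\mathcal A)\ge\sigma(\mathcal A)\ge1$. □

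Start from $(\mathcal C,\varnothing)$ and apply Lemma A.3 for as long as possible. There are at most $(m+1)^2$ steps, each taking polynomial time. Fix the final plan, and let $W$ be a satisfying set of the same size.

In this plan, **every $x\in X^\circ$ either lies in two incomparable sealed demands or has an obstruction.** It remains to bound $|W|$.

### A.3. Combining the obstructions

We construct antichains $\mathcal H_1,\dots,\mathcal H_p$, called *pieces*, with sets $Z_1,\dots,Z_p$, called their *cores*.

First consider the sealed demands that have a seat of $X^\circ$ in common with an incomparable sealed demand. For each maximal demand $S$ in this family, take the piece $\{S\}$ with core $S$.

Next, while some $x\in X^\circ$ lies in no member of a piece, append a $\preceq$-minimal obstruction for $x$, with core $\{x\}$. At the end the pieces cover $X^\circ$, and every core contains a seat of $X^\circ$.

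Write $d_i(\mathcal A)$ for the number of members of $\mathcal A$ that contain $Z_i$. The pieces have three properties.

**(P1)** Each member of $\mathcal H_i$ is short, or has excess zero and contains $Z_i$. Also, $\sigma(\mathcal H_i)\le d_i(\mathcal H_i)-1$.

**(P2)** Let $\mathcal M\preceq\mathcal H_i$ be a nonempty antichain different from $\mathcal H_i$, each of whose members is short or belongs to $\mathcal H_i$. Then $\sigma(\mathcal M)\ge\max(1,d_i(\mathcal M))$.

**(P3)** No member of $\mathcal H_i$ contains $Z_j$ for $j>i$.

Properties (P1) and (P3) follow from the construction and (1). For (P2), if $d_i(\mathcal M)=0$ then all members are short, and (ii) applies. This is always the case for a sealed piece. For the other pieces, minimality gives $\sigma(\mathcal M)\ge d_i(\mathcal M)$.

**Lemma A.4.** *There are disjoint nonempty index sets $I\subseteq\{1,\dots,p\}$ whose joins $\mathcal U_I=\bigvee_{i\in I}\mathcal H_i$, called clusters, have the following properties.*

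1. *No host is touched by two clusters. If $i\in I$, no member of another cluster contains $Z_i$.*
2. *Every member of every piece is contained in a member of a cluster.*
3. *Each cluster satisfies*

$$\sigma(\mathcal U_I)\le1+\sum_{i\in I}\big(d_i(\mathcal U_I)-2\big).\tag{3}$$

**Proof.** Property 1 implies that members of different clusters are distinct and incomparable. Indeed, each member either contains a core of its cluster or is short, and a short demand touches a host by (ii) and (1).

We process the pieces in the order $p,p-1,\dots,1$, maintaining the three properties for the pieces processed so far. At step $i$, write $\mathcal H=\mathcal H_i$ and $d=d_i$.

Let $\mathcal U_1,\dots,\mathcal U_u$ be the existing clusters that touch a host touched by $\mathcal H$ or have a member containing $Z_i$. Let $\mathcal V$ be their union, possibly empty.

If $\mathcal H\preceq\mathcal V$, do nothing. Otherwise replace these clusters by $\mathcal V\vee\mathcal H$, merging their index sets and adding $i$. Properties 1 and 2 persist, using (P3). We check (3).

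Let $\mathcal M=\mathcal V\wedge\mathcal H$. By (P3), its members contain no $Z_j$ with $j>i$. Those that come from $\mathcal V$ are therefore short. Partition $\mathcal M$ into antichains $\mathcal M_a\preceq\mathcal U_a$. None equals $\mathcal H$, since $\mathcal H\not\preceq\mathcal V$.

Let $\gamma_a$ count the hosts touched by both $\mathcal U_a$ and $\mathcal H$, and put

$$g_a=\sum_{S\in\mathcal M_a}\big(|X\cap S|-r(S)\big)+\gamma_a.$$

Then $g_a\ge\sigma(\mathcal M_a)$, and

$$\sigma(\mathcal V\vee\mathcal H)=\sigma(\mathcal H)+\sum_a\big(\sigma(\mathcal U_a)-g_a\big).\tag{4}$$

We claim that

$$g_a\ge1+d(\mathcal M_a)-d(\mathcal U_a).\tag{5}$$

If $\mathcal M_a$ is empty, this says $\gamma_a+d(\mathcal U_a)\ge1$, which is how $\mathcal U_a$ was selected. Otherwise it follows from (P2), because $d(\mathcal M_a)\ge1$ implies $d(\mathcal U_a)\ge1$.

We also have

$$d(\mathcal V\vee\mathcal H)=d(\mathcal H)+\sum_a\big(d(\mathcal U_a)-d(\mathcal M_a)\big).$$

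Substituting (P1) and (5) into (4) therefore gives

$$\sigma(\mathcal V\vee\mathcal H)\le d(\mathcal V\vee\mathcal H)-1+\sum_a\big(\sigma(\mathcal U_a)-1\big).$$

For every index $j$ of $\mathcal U_a$, property 1 and (P3) give $d_j(\mathcal V\vee\mathcal H)=d_j(\mathcal U_a)$. Applying (3) to each $\mathcal U_a$ now proves (3) for the new cluster. □

### A.4. Proof of Theorem A.1

Let $\mathcal A$ consist of all members of the clusters, together with the hosts contained in none of those members.

This is an antichain. Hosts are incomparable because their regions are disjoint and nonempty. No member of a cluster lies inside a host, since it is either short or contains a seat of $X^\circ$.

Every seat, fixed or floating, is held by a member of $\mathcal A$. Define

$$\omega=\sum_{\text{seats}}\big(\text{number of members holding the seat}-1\big),
\qquad \nu=-\sum_{S\in\mathcal A}e(S).$$

All members have excess at most zero. Counting the seats they hold gives

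$$\sum_{S\in\mathcal A}r(S)=|W|+\omega+\nu.\tag{6}$$

Call a member *sharing* if it holds a seat held by another member. Call it *solitary* if it is neither sharing nor short. There are at most $2\omega$ sharing members and at most $\nu$ short members.

Let $\mathcal A_0$ consist of the solitary hosts touched by no cluster. Such a host is disjoint from every other member, because neither its fixed seats nor its region can lie in one. Put $\mathcal A_1=\mathcal A\setminus\mathcal A_0$.

We count the solitary members of $\mathcal A_1$ one cluster at a time. For $\mathcal U_I$, define:

- $c_I$, the number of hosts that it touches but that lie in none of its members;
- $\nu_I=-\sum_{S\in\mathcal U_I}e(S)$;
- $o_I$, the contribution to $\omega$ from floating seats held by its members;
- $\omega_I=o_I+\sum_{i\in I}(d_i(\mathcal U_I)-1)$.

Then $\sum_I\nu_I=\nu$ and $\sum_I\omega_I\le\omega$. To see the latter, note that the cores of obstruction pieces are distinct fixed seats. A sealed piece with $i\in I$ has $d_i(\mathcal U_I)=1$: it lay in no existing member when it was added, and $d_i$ did not change afterwards.

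The definition of slack gives $\sigma(\mathcal U_I)=c_I-\nu_I-o_I$. Thus (3) becomes

$$c_I+|I|\le1+\nu_I+\omega_I.\tag{7}$$

Let $z_I$ count the solitary members of $\mathcal A$ that belong to $\mathcal U_I$ or are hosts touched by it. Every solitary member of $\mathcal U_I$ contains a core $Z_i$ with $i\in I$, and no other member contains that core. Hence $z_I\le c_I+|I|$. We claim that

$$z_I\le2\nu_I+\omega_I.\tag{8}$$

If $\nu_I\ge1$, this follows from (7). It also follows if some core indexed by $I$ lies in no solitary member, because then $z_I\le c_I+|I|-1$.

In the remaining case, $\nu_I=0$ and every such core lies in a solitary member. Every member of the cluster contains one of these cores, so all are solitary and $\omega_I=0$. By (7), $|I|=1$, and the cluster is a single piece with a single member $S$.

Obstructions have at least two members, so this is a sealed piece. By construction, $S$ has a fixed seat in common with an incomparable sealed demand $S'$, which itself lies inside a member of a piece. By Lemma A.4, $S'$ lies inside a member of $\mathcal A$, and that member cannot be $S$. Thus $S$ is sharing, a contradiction. This proves (8).

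Adding the sharing, short and solitary members gives

$$|\mathcal A_1|\le2\omega+\nu+(2\nu+\omega)=3(\omega+\nu).$$

Together with (6), this proves the theorem. □

## Appendix B. Proofs of Theorems 5.4 and 5.5

**Privacy in Theorem 5.4.** Neighbours have equal first-preference tallies. Their vectors $N_b,N_{b'}$ differ in at most $2L$ coordinates, by 1 in each. The other coordinates have independent noise and identical distributions, so we may restrict attention to those that differ.

First omit rounding and clipping. The log likelihood ratio of the two Gaussian vectors is then normal with mean $v^2/2$ and variance $v^2$, where $v\le\varepsilon/(2\sqrt\lambda)$. If $v=0$ there is nothing to prove. Otherwise

$$\varepsilon/v-v/2\ge\tfrac74\sqrt\lambda\ge\sqrt{2\lambda}.$$

So the log likelihood ratio exceeds $\varepsilon$ with probability at most $e^{-\lambda}$. The unclipped mechanism therefore satisfies the required inequality with additive term $e^{-\lambda}$. Rounding and taking the maximum with $2t$ only process its output.

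Clipping changes one of the relevant coordinates with probability at most $4Le^{-\lambda}$. Accounting for it under both batches raises the additive term to at most

$$e^{-\lambda}+(1+e^\varepsilon)4Le^{-\lambda}\le16Le^{-\lambda}=\delta.\qquad\square$$

**Theorem 5.5(a).** Here $q>2k$. Give each of $k-1$ candidates $\lfloor q\rfloor+1$ first preferences. Between $2q-k+1$ and $2q$ voters remain. Divide them as equally as possible into $G_0,G_1,G_2$, with $G_i$ voting $(a_i,a_{i+1})$.

Each group has at most $(2q+2)/3\le q$ voters. Any two together have at least $(4q-2k)/3>q$.

Deal the ballots cyclically into the batches, group by group. Each batch receives at most $h=\lceil s/(k+1)\rceil$ ballots from any $G_i$.

Let election $i$ be obtained by changing every ballot of $G_{i+1}$ to $(a_{i+1},a_i)$. As in Theorem 5.2(c), no committee is proportional in all three elections. Since the batches report independently, some batch has no report that is possible in all three.

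Apply Definition 4.2 at most $h$ times to this batch. The probability that its report in the original election is impossible in election $i$ is at most $\delta(e^{h\varepsilon}-1)/(e^\varepsilon-1)$. These three events cover all reports, so

$$e^{h\varepsilon}-1\ge\frac{e^\varepsilon-1}{3\delta}\ge\frac{\varepsilon}{3\delta}.\qquad\square$$

**Theorem 5.5(b).** Suppose two such batches $b,b'$ have different tallies and a common possible report. Choose a candidate $a$ with more first preferences in $b'$.

For large $Q$, add a batch that, together with $b$, gives $a$ exactly $Q-1$ first preferences and each of the other $k$ candidates exactly $Q$. Then $q<Q$, so those $k$ candidates must win. With $b'$ in place of $b$, candidate $a$ must win. The same pair of reports is possible in both elections, a contradiction. □

## Appendix C. Proof of Theorem 5.1

The first step follows the single-winner argument of Chevaleyre et al. [6]. Fix $\mathcal C_0\subseteq\mathcal C$ with $m-k+1$ candidates. From a batch $b$ of $s$ complete ballots, form $b^\circ$ by keeping the ballots that begin in $\mathcal C_0$ and restricting them to $\mathcal C_0$.

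For $c\in Z\subseteq\mathcal C_0$, let $T_b(Z,c)$ count the ballots of $b^\circ$ that rank $c$ highest in $Z$. We show that the report determines all these numbers.

Otherwise, let $b,b'$ have a common report but different counts for some $Z$. Their first-preference tallies agree, so $b^\circ$ and $b'^\circ$ have equal size. There are therefore $c,d\in Z$ with

$$T_b(Z,c)>T_{b'}(Z,c),\qquad T_b(Z,d)<T_{b'}(Z,d).$$

For a sufficiently large $M>5s$, form a second batch containing:

- $M+1-T_b(Z,c)$ ballots $(c,d)$;
- $M-T_b(Z,d)$ ballots $(d,c)$;
- $M+2s$ ballots $(z,c,d)$ for each other $z\in Z$.

In an instant runoff on $\mathcal C_0$, the candidates outside $Z$ are eliminated first. Next, $d$ is eliminated under $b$, whereas $c$ is eliminated under $b'$. The survivor has at least $2M-2s$ votes, and no other remaining candidate ever has more than $M+3s$. The winners thus differ.

Let $n_0$ be the number of ballots in the two batches that begin in $\mathcal C_0$, and put $Q=\lfloor n_0/2\rfloor+1$. Enlarge the second batch so that each of the other $k-1$ candidates has exactly $Q$ first preferences overall.

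The STV threshold is then $Q$. These $k-1$ candidates are elected with no surplus, and the last seat goes to the instant runoff winner on $\mathcal C_0$. Hence the same reports would have to give different results, a contradiction.

Now let $A(S,c)$ count the ballots of $b^\circ$ in which the set preceding $c$ is exactly $S$. We have

$$T_b(Z,c)=\sum_{S\subseteq\mathcal C_0\setminus Z}A(S,c).$$

Möbius inversion recovers $A$. So the report determines $N_{b^\circ}(S)=\sum_{c\in\mathcal C_0\setminus S}A(S,c)$ for every nonempty proper subset $S$ of $\mathcal C_0$.

Fix $c_0\in\mathcal C_0$. There are $K=\binom{m-k}{\lfloor(m-k)/2\rfloor}$ subsets of $\mathcal C_0$ of size $1+\lfloor(m-k)/2\rfloor$ that contain $c_0$. Each restricted ballot has at most one of them as an initial segment. By averaging, some such $S$ occurs among the other voters with probability at most $(s-1)/K$.

Take two complete ballots beginning with $c_0$, only the first of which has $S$ as an initial segment after restriction. The adversary guesses the first exactly when $N_{b^\circ}(S)\ge1$. Whichever ballot was cast, the error probability is at most $(s-1)/K$. □
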